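# Robust Fitting: A Proof of the Subproblem Theorem by a Single Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why do $d$ measurements suffice to locate an optimal robust fit of a model with $d$ parameters? Enqvist, Ask, Kahl and Åström proved that, under differentiability and a constraint qualification, a minimizer of their auxiliary problem is a Karush–Kuhn–Tucker (KKT) point of a subproblem with at most $d$ residuals. The known argument first produces multipliers by the KKT theorem and then thins them out by Carathéodory's theorem. We show that the second stage is unnecessary. A short induction, known from proofs of Farkas' lemma, uses up one dimension for each multiplier that it creates. This proves the full theorem, and its extension to manifolds defined by equations with independent gradients, without quoting the KKT theorem, Farkas' lemma or Carathéodory's theorem.

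## 1 Introduction

Fitting a model to $n$ measurements with outliers appears to require a search through exponentially many inlier sets. The main theorem of Enqvist, Ask, Kahl and Åström [1] says that, under regularity assumptions, subsets of size at most $d$ are enough, where $d$ is the dimension of the model.

This note gives a simpler proof. We linearize at the optimum and examine the active constraints one at a time. If a constraint is not needed to prevent descent, we drop it. If it is needed, we restrict to its hyperplane and give it a positive multiplier. A restriction lowers the dimension by one, so at most $d$ constraints receive a multiplier.

### 1.1 Related Work

The theorem of [1] improved on an earlier polynomial bound for quasiconvex residuals [2]. The approach was later extended to the exact truncated $L_2$-norm [3, 4].

The proof in [1] starts from the KKT theorem, which rests on Farkas' lemma [5, 6]. It reduces the number of multipliers by two applications of Carathéodory's theorem and a further elimination step. The reduction can be shortened to the textbook proof of the conic Carathéodory theorem, in which one subtracts a multiple of a linear dependence until a coefficient vanishes. A version that accommodates equality constraints is stated in [7, Lemma 4.1]. A short proof of Farkas' lemma followed by this elimination is the simplest earlier route that we know of.

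Our Lemma 1 is classical as a statement. It is a form of the fundamental theorem of linear inequalities, which is proved in [8, Theorem 7.1] by pivoting and an argument against cycling. The induction that we use is, in essence, Bartl's proof of Farkas' lemma [9], formalized in [10], and this is the closest earlier work. Other short proofs of Farkas' lemma use minimally infeasible systems [11] or the closedness of cones [12]. What we add is the observation that, when Bartl's induction is run on a shrinking subspace, it already gives the bound of [1], both in $\mathbb R^d$ and on manifolds.

## 2 Problem Formulation

We use the setting of [1]. The data are non-negative residual functions $r_1,\dots,r_n$ and a domain $D\subseteq\mathbb R^m$, and the task is to solve

$$\min_{\theta\in D}\ \sum_{i=1}^n \ell(r_i(\theta)). \tag{1}$$

The loss $\ell$ is a non-decreasing step function with jumps at $\epsilon_1<\dots<\epsilon_k$, and it takes the lower value at each jump.

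*Example 1 (Counting outliers).* If $\ell$ has a single jump, from $0$ to $1$, then the sum in (1) is the number of residuals that exceed $\epsilon_1$.

*Example 2 (Rotations).* If the model is a rotation represented by a unit quaternion, then $D$ is the unit sphere in $\mathbb R^4$. Here $m=4$, while the dimension of the model is $d=3$.

## 3 Main Result

We first recall the auxiliary problem of [1]. The sum in (1) takes finitely many values, so it has a minimizer $\theta^*$. Put $I^*=\{i: r_i(\theta^*)\le\epsilon_k\}$. For $i\in I^*$, let $\tau_i$ be the smallest jump point with $r_i(\theta^*)\le\tau_i$. Given an auxiliary goal function $f$, each $I\subseteq I^*$ defines a problem

$$P(I):\qquad \min_{\theta\in D} f(\theta)\quad\text{s.t.}\quad r_i(\theta)\le\tau_i\ \text{ for } i\in I. \tag{2}$$

At a feasible point of $P(I^*)$, no term of (1) is larger than at $\theta^*$. Hence every such point solves (1).

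### 3.1 Main Theorem

Let $D=\mathbb R^d$. A feasible point $\theta$ of $P(I)$ is a *KKT point* if there are $\mu_i\ge0$ such that

$$\nabla f(\theta)+\sum_{i\in I}\mu_i\nabla r_i(\theta)=0,\qquad \mu_i\,(r_i(\theta)-\tau_i)=0\ \text{ for } i\in I. \tag{3}$$

The hypothesis is that of [1], except that the derivatives need not be continuous.

**Condition 1.** *Problem $P(I^*)$ has a minimizer $\hat\theta$ at which $f$ and the $r_i$, $i\in I^*$, are differentiable and a constraint qualification holds.*

From now on all gradients are taken at $\hat\theta$, and $A=\{i\in I^*: r_i(\hat\theta)=\tau_i\}$ is the active set. The constraint qualification is used only to rule out descent in the linearized problem:

$$\text{no } u \text{ satisfies both}\quad \nabla f\cdot u<0\quad\text{and}\quad \nabla r_i\cdot u\le0\ \text{ for all } i\in A. \tag{4}$$

Since [1] does not fix a particular qualification, we check (4) for both usual meanings of the term.

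- The weakest of the standard qualifications is Guignard's [6, Section 3.1]. It says that a linear form that is non-negative on the tangent directions of the feasible set is also non-negative on every $u$ satisfying the linearized active constraints. A tangent direction is a limit $u=\lim(\theta_s-\hat\theta)/t_s$ with $\theta_s$ feasible and $t_s\downarrow0$. For such a direction, $\nabla f\cdot u=\lim\,(f(\theta_s)-f(\hat\theta))/t_s\ge0$. This gives (4).
- If a qualification means any assumption that makes $\hat\theta$ a KKT point of $P(I^*)$, then (4) follows by taking the inner product of the first equation in (3) with $u$.

**Theorem 1** ([1, Theorem 1]). *Let $D=\mathbb R^d$ and let $\hat\theta$ be as in Condition 1. Then $\hat\theta$ is a KKT point of $P(I)$ for some $I\subseteq I^*$ with $|I|\le d$.*

For the induction we need a version of (4) on subspaces. Fix a vector $c$ and finitely many vectors $a_i$ in $\mathbb R^m$. Say that an index set $S$ *blocks* a linear subspace $T$ if no $u\in T$ satisfies both $c\cdot u<0$ and $a_i\cdot u\le0$ for all $i\in S$.

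**Lemma 1.** *If $S$ blocks $T$, then there are a set $I\subseteq S$ with $|I|\le\dim T$ and numbers $\mu_i>0$ such that $c+\sum_{i\in I}\mu_ia_i$ is orthogonal to $T$.*

*Proof.* We use induction on $|S|$, for all $T$ at once. If $S$ is empty, then $c\cdot u\ge0$ and $c\cdot(-u)\ge0$ for all $u\in T$, so $I=\emptyset$ works. Otherwise pick $p\in S$ and put $S'=S\setminus\{p\}$. If $S'$ blocks $T$, we are done by induction.

If it does not, there is a $w\in T$ with

$$c\cdot w<0\quad\text{and}\quad a_i\cdot w\le0\ \text{ for all } i\in S'. \tag{5}$$

Since $S$ blocks $T$, we have $a_p\cdot w>0$. Thus $T=T'\oplus\mathbb Rw$, where $T'=\{u\in T: a_p\cdot u=0\}$. Constraint $p$ holds automatically on $T'$, so $S'$ blocks $T'$. By induction, some vector

$$g=c+\sum_{i\in I'}\mu_ia_i,\qquad I'\subseteq S',\quad |I'|\le\dim T-1,\quad \mu_i>0,$$

is orthogonal to $T'$. By (5) we have $g\cdot w<0$, so $\mu_p=-(g\cdot w)/(a_p\cdot w)$ is positive. The vector $g+\mu_pa_p$ is orthogonal to $T'$ and to $w$, hence to $T$. Take $I=I'\cup\{p\}$. $\square$

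*Proof (Theorem 1).* Let $c=\nabla f$ and $a_i=\nabla r_i$. By (4), $A$ blocks $\mathbb R^d$. Lemma 1 gives a set $I\subseteq A$ with $|I|\le d$ and positive $\mu_i$ with $\nabla f+\sum_{i\in I}\mu_i\nabla r_i=0$. The constraints in $I$ are active, so $\hat\theta$ is feasible for $P(I)$ and satisfies (3). $\square$

### 3.2 An Algorithm

The search procedure of [1] follows as before. Since $I^*$ and the $\tau_i$ are unknown, it tries all small subproblems.

**Algorithm 1** (from [1]).

1. List all sets of at most $d$ residuals, with all assignments of thresholds from $\epsilon_1,\dots,\epsilon_k$.
2. Find the KKT points of each resulting subproblem.
3. Return the point that gives the smallest sum in (1).

Under Condition 1 the candidates include $\hat\theta$, so the best of them solves (1). For fixed $d$ there are $\sum_{s\le d}\binom ns k^s=O(k^dn^d)$ subproblems. Suppose that each has a bounded number of KKT points, which can be found in constant time, and that a term of (1) can be evaluated in constant time. Then the running time is $O(k^dn^{d+1})$.

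## 4 Extension to Manifolds

Now let $D=\{\theta\in\mathbb R^m: h_1(\theta)=\dots=h_{m-d}(\theta)=0\}$, where the $h_j$ are continuously differentiable and have linearly independent gradients on $D$. This is the sense in which $D$ is a $d$-dimensional embedded manifold in [1].

The equality constraints enter the definitions in the usual way. The first equation in (3) gains a term $\sum_j\lambda_j\nabla h_j(\theta)$ with real $\lambda_j$. The linearized constraints also require $u$ to lie in

$$T=\{u\in\mathbb R^m:\nabla h_j\cdot u=0\ \text{ for all } j\},$$

so the two checks in Section 3.1 give (4) for $u\in T$.

**Theorem 2** ([1, Theorem 2]). *Let $D$ be a $d$-dimensional manifold as above and let $\hat\theta$ be as in Condition 1. Then $\hat\theta$ is a KKT point of $P(I)$ for some $I\subseteq I^*$ with $|I|\le d$.*

*Proof.* With $c=\nabla f$ and $a_i=\nabla r_i$, the active set $A$ blocks $T$, and $\dim T=d$. Lemma 1 gives a set $I\subseteq A$ with $|I|\le d$ and positive $\mu_i$ such that

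$$\nabla f+\sum_{i\in I}\mu_i\nabla r_i\ \in\ T^\perp=\operatorname{span}\{\nabla h_1,\dots,\nabla h_{m-d}\}.$$

Since the constraints in $I$ are active, $\hat\theta$ is a KKT point of $P(I)$. $\square$

## 5 Concluding Discussion

Both theorems of [1] have been obtained from one induction. We end by stating where the saving lies and why the bound cannot be lowered.

**What has been removed.** Starting from (4), the earlier route needs two separate arguments: Farkas' lemma to obtain multipliers, and Carathéodory's elimination to reduce their number. The proof above consists of Bartl's argument for the first stage alone, together with the remark that $\dim T'=\dim T-1$. It selects no linear dependence, minimizes no ratio and never revises a multiplier. The projection onto the tangent space in [1] also disappears, since the induction already works on a subspace.

**The basis of the comparison.** If the KKT theorem is taken for granted, the textbook elimination is itself only a few lines long. Our claim concerns the whole argument from the constraint qualification onwards, in which the existence of multipliers must be proved too. Lemma 1 does both jobs. It also contains Lemma 1 of [1], because a relation $c+\sum_{i\in S}\mu_ia_i=0$ with $\mu_i\ge0$ implies that $S$ blocks the whole space.

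**A tight example.** Take $D=\mathbb R^d$ and $f(\theta)=-\sum_i\theta_i$, with constraints $r_i(\theta)=\theta_i^2\le1$ for $i=1,\dots,d$. The minimizer is $(1,\dots,1)$, and the constraint gradients there are independent. Only $\nabla r_i$ can cancel coordinate $i$ of $\nabla f$, so all $d$ residuals are needed.

## References

1. Enqvist, O., Ask, E., Kahl, F., Åström, K.: Robust fitting for multiple view geometry. In: *European Conf. Computer Vision* (2012)
2. Olsson, C., Enqvist, O., Kahl, F.: A polynomial-time bound for matching and registration with outliers. In: *Conf. Computer Vision and Pattern Recognition* (2008)
3. Ask, E., Enqvist, O., Kahl, F.: Optimal geometric fitting under the truncated $L_2$-norm. In: *Conf. Computer Vision and Pattern Recognition* (2013)
4. Enqvist, O., Ask, E., Kahl, F., Åström, K.: Tractable algorithms for robust model estimation. *Int. Journal of Computer Vision* (2015)
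5. Bazaraa, M., Sherali, H., Shetty, C.: *Nonlinear Programming: Theory and Algorithms*. Wiley (1993)
6. Bergmann, R., Herzog, R.: Intrinsic formulation of KKT conditions and constraint qualifications on smooth manifolds. arXiv:1804.06214 (2018)
7. Andreani, R., Haeser, G., Mito, L.M., Ramírez, H., Santos, D.O., Silveira, T.P.: Naive constant rank-type constraint qualifications for multifold second-order cone programming and semidefinite programming. arXiv:2008.07894 (2020)
8. Schrijver, A.: *Theory of Linear and Integer Programming*. Wiley (1986)
9. Bartl, D.: A very short algebraic proof of the Farkas lemma. *Mathematical Methods of Operations Research* (2012)
10. Dvorak, M., Kolmogorov, V.: Duality theory in linear optimization and its extensions – formally verified. arXiv:2409.08119 (2024)
11. Conforti, M., Di Summa, M., Zambelli, G.: Minimally infeasible set-partitioning problems with balanced constraints. *Mathematics of Operations Research* (2007)
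12. Kager, W.: A short simple proof of closedness of convex cones and Farkas' lemma. arXiv:2208.11678 (2022)
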